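# BALSA: An Additive Approximation Scheme for Joint Container Deployment and Edge Association in the Plane With a Fixed Set of Coverage Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-edge federated synergy learning deploys containers on $B$ servers and then, in every round, associates each server with at most $Z$ nearby devices that share its resources. The CODEA framework analyzes these two decisions separately. We show that they can be optimized together, almost exactly, in polynomial time. We assume that the network lies in the plane and that coverage ranges come from a fixed finite set. Benefits lie in $[0,1]$, do not increase with load, and are Hölder continuous in a server's position and context. For every fixed $\varepsilon>0$ and any number of rounds, our algorithm *BALSA* is within $\varepsilon ZB$ of the optimal average benefit per round. It violates no budget, capacity or range. As a consequence, maximum coverage by given unit disks with arbitrary hard capacities has a polynomial-time approximation scheme (PTAS), where the best ratio previously known to us was $1-1/e$. For unboundedly many rounds, no PTAS exists unless P = NP. When training stages are i.i.d. and the benefit function is unknown and Hölder continuous, a polynomial-time online policy has asymptotic average regret at most $\varepsilon ZB$ against the joint optimum.

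**Index Terms**—Federated synergy learning, container deployment, edge association, capacitated maximum coverage, approximation scheme, local search.

## I. INTRODUCTION

Edge servers let weak devices train large models by hosting part of each model. In federated synergy learning (FSyL), a server can do this only after a container has been deployed on it. An operator therefore makes a slow decision about where to deploy, followed by many fast decisions about which device uses which server. A deployment is worth as much as the associations it makes possible.

Fu et al. [1] study this setting in CODEA. They give a $(1-1/e)$-approximation for a deployment score that counts coverage and co-coverage. They also bound the regret of association when the deployment is fixed. They leave open a guarantee for the coupled process under resource contention.

The obstacle is already computational. With one round, known unit benefits and no contention, the coupled problem is maximum coverage with hard capacities. Greedy selection achieves $1-1/e$ [2], which is optimal for general set systems unless P = NP [3]. Disks admit a PTAS when there are no capacities [4]. With capacities, we know of no earlier improvement on greedy, even for unit disks. Two questions must be answered.

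1) *How can a small change of deployment show its value when devices have many servers to choose from?* A new server may relieve hundreds of others slightly and make none of them removable. We search on a modified objective that also pays for thin backup flows. This is a version of the co-coverage reward of [1] that respects capacities.

2) *How can the same small changes work in every round?* Capacities push devices away from their nearest servers, and they do so differently in each round. We prove that the strong interactions between servers follow straight lines. Partitioning the space of lines then gives groups of servers that suit all rounds at once.

Our contributions hold in the plane, for a fixed finite set of ranges.

- We give an additive $\varepsilon ZB$ approximation scheme for joint deployment and association over any number of rounds (Theorem 2). Benefits in $[0,1]$ must be Hölder in the server's position and context, but may decrease with load in any way.
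- For unit benefits, arbitrary hard capacities and any fixed number of rounds, we obtain a PTAS (Theorem 3). The restriction on the number of rounds is necessary unless P = NP (Theorem 4).
- For i.i.d. stages and an unknown Hölder benefit function, we give a polynomial-time policy with asymptotic average regret at most $\varepsilon ZB$ against the joint optimum (Theorem 5).

## II. BACKGROUND AND MOTIVATION

### A. Two-Timescale Training

Training proceeds in stages of $T_g$ rounds. Containers stay fixed during a stage, while associations may change in every round. A server divides its resources among its devices, so each added device slows the others.

### B. Challenges of Joint Optimization

*1) Separate guarantees do not combine.* The deployment score of [1] gives one point for the first server covering a device and $\alpha\in(0,1]$ for each further server. Let $B$ servers cover the same $\lceil 2Z/\alpha\rceil$ devices, and let $B$ other servers each cover $Z$ devices of their own. The score is maximized by the first family, which serves at most $\lceil 2Z/\alpha\rceil$ devices. The second family serves $ZB$.

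**Observation 1:** Solving both stages exactly can yield only an $O(1/(\alpha B))$ fraction of the achievable association benefit.

*2) Capacities destroy planarity.* Local search for disks is usually analyzed through a planar graph that joins the servers of a device in two solutions [4], [5]. Suppose $2B$ servers all cover the same $ZB$ devices. Two optimal associations can then induce any $Z$-regular bipartite multigraph.

**Observation 2:** The analysis must choose its associations carefully and needs a replacement for planar separators.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Association Benefit Model

There are $N$ servers at points $c_n\in\mathbb R^2$ and a budget $B\le N$. In round $t\in\{1,\dots,T\}$ there is a set of devices at points $p_m$. In that round, server $n$ has a context $\xi_n^t\in[0,1]^D$ and an integer capacity $Z_n^t\in[0,Z]$, where $Z\ge1$ is an integer. Capacity zero models a failure.

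Let $\mathcal R$ be a finite set of positive rational ranges. For $\rho\in\mathcal R$, the *link* $(m,n,\rho)$ exists if $|p_m-c_n|\le\rho$. Its benefit is $u^t_{m,n,\rho}(h)\in[0,1]$ when $n$ serves $h$ devices. We make two assumptions.

- **(A1)** The benefit is nonincreasing in $h$.
- **(A2)** Whenever both links exist,
$$|u^t_{m,n,\rho}(h)-u^t_{m,n',\rho}(h)|\le L\,\|(c_n,\xi^t_n)-(c_{n'},\xi^t_{n'})\|^\theta .$$

The parameters $\mathcal R$, $D$, $L$ and $\theta\in(0,1]$ are fixed. Everything else is input, given by explicitly listed rational numbers. The density of servers and devices is unrestricted.

The model includes the following cases.

- Each server has its own range in $\mathcal R$, encoded in its context, and every served device is worth 1.
- The benefit is the positive part of the time saving under equal sharing [1], provided it satisfies (A2) after scaling to $[0,1]$.
- Servers have a fixed number of types, each range has its own transmission rate, and a device is worth 1 exactly when it meets its deadline.

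### B. Problem Formulation

Let $w^t_{mn}(h)$ be the largest benefit of a link between $m$ and $n$. For a server set $S$, define

$$f^t(S)=\max\sum_{n\in S}\sum_{m\in H_n}w^t_{mn}(|H_n|).\tag{1}$$

The maximum is over disjoint sets $H_n$ of devices linked to $n$, with $|H_n|\le Z_n^t$. The joint problem is

$$\mathrm{OPT}=\max_{|S|=B}\ \frac1T\sum_{t=1}^T f^t(S).\tag{2}$$

Unlike [1], we use no separate deployment score. Note that $\mathrm{OPT}\le ZB$.

## IV. DESIGN OF BALSA

### A. Overview

*BALSA*, the Backup-Aware Local Search Algorithm, maintains a deployment together with a load quota for each server in each round. It repeatedly exchanges a bounded number of servers to increase a potential. The backup flows in this potential only guide the search and do not appear in the output.

### B. Backup-Aware Potential

Given $\varepsilon\in(0,1)$, put

$$J=\lceil41/\varepsilon\rceil,\qquad\gamma=1/J,\qquad\delta_0=\gamma,\qquad\delta_j=\delta_{j-1}^{\kappa+4}.$$

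The integer $\kappa$ comes from Lemma 3 in Appendix B and depends only on the fixed parameters.

**Definition 1 (Plan).** A plan is a set $A$ of $B$ servers with quotas $h_n^t\le Z_n^t$ taken from $\{\lfloor i\gamma Z\rfloor:0\le i\le J\}$.

Fix a round and write $w_{mn}=w^t_{mn}(h^t_n)$. A server with quota zero is treated as having no links. Every linked pair with $n\in A$ carries a primary flow $x_{mn}$ and backup flows $z^1_{mn},\dots,z^J_{mn}$, subject to

$$x_{mn}\ge0,\quad\sum_nx_{mn}\le1,\qquad0\le z^j_{mn}\le\delta_j,\quad\sum_nz^j_{mn}\le\gamma^2.\tag{3}$$

Let $X=x+\sum_jz^j$ be the total flow and $\ell_n=\sum_mX_{mn}$ the load. The overload penalty is $\pi_n(\ell)=(\ell-h^t_n)_+^2/(\gamma Z)$. Define

$$\Phi^t(A)=\max_{(3)}\Big[\,w\cdot X-\gamma\sum_{m,n}x_{mn}^2-\sum_n\pi_n(\ell_n)\Big],\qquad\Phi=\frac1T\sum_t\Phi^t.\tag{4}$$

The quadratic term spreads a device over servers that are about equally good. The backup flows let a new server earn credit from devices that are already served.

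### C. Algorithm Design

**Algorithm 1: BALSA**

1. Start from any plan $A$.
2. A *move* removes at most $1/\delta_J$ servers and inserts equally many, with any admissible quotas. Removed servers may be reinserted.
3. While some move increases $\Phi$ by more than $\gamma Z$, make it.
4. Deploy $A$. In each round, output an association of maximum $w$-weight that respects the quotas.

### D. Theoretical Analysis

**Definition 2 (Ladders).** A family of point pairs $(p_i,q_i)$ is a *ladder* if, for some $\rho\in\mathcal R$, we have $|p_i-q_j|\le\rho$ exactly when $i=j$. A *double ladder* on a server set $U$ is a family of triples $(a_i,p_i,b_i)$, with $a_i,b_i\in U$, such that $(c_{a_i},p_i)$ and $(p_i,c_{b_i})$ are ladders. Their two ranges may differ.

The geometric core of the paper is a single random partition that respects every double ladder.

**Theorem 1 (Universal Partition).** For every $\eta\in(0,1)$ there is $r=\mathrm{poly}(1/\eta)$ such that every finite server set $U$ has a random partition into groups of size at most $r$ with the following property. For each double ladder on $U$, the expected number of indices $i$ with $a_i$ and $b_i$ in different groups is at most $\eta|U|$.

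Appendix A gives the proof. The large entries of optimal flows decompose into few double ladders, so Theorem 1 keeps most strongly interacting servers together. The effects of the small entries nearly cancel when summed over all exchanges. This leads to the main result, proved in Appendix B.

**Theorem 2 (Joint Approximation Scheme).** Fix $\mathcal R,D,L,\theta$ and $\varepsilon\in(0,1)$. Under (A1) and (A2), BALSA runs in deterministic polynomial time. It returns a feasible deployment and feasible associations whose average benefit is at least $\mathrm{OPT}-\varepsilon ZB$.

In particular, (2) has a PTAS on instances where OPT is at least a fixed fraction of $ZB$.

## V. RELATIVE AND ONLINE GUARANTEES

### A. Capacitated Maximum Coverage

In *capacitated coverage*, each server has a disk with radius in $\mathcal R$ and arbitrary integer capacities. Each served device is worth 1.

**Theorem 3 (PTAS).** For every fixed finite $\mathcal R$ and every fixed number of rounds, capacitated coverage has a PTAS. In particular, one can choose $B$ of a given family of unit disks with hard capacities and serve at least $1-\varepsilon$ times the optimal number of points.

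**Theorem 4 (Many Rounds).** If the number of rounds is part of the input, capacitated coverage has no PTAS unless P = NP, even for unit disks of capacity one.

Both proofs are in Appendix C. Theorem 4 shows that the additive error in Theorem 2 cannot be replaced by a relative one.

### B. Joint Online Learning

The data of a round now consist of the device positions, device contexts $\chi_m^t\in[0,1]^D$, and the contexts and capacities of all servers. They are revealed when the round starts. Stages are i.i.d. from an unknown distribution, with arbitrary dependence inside a stage. Containers are chosen before each stage.

A link has expected benefit $u_\rho(\chi_m^t,\,c_n-p_m,\,\xi_n^t,\,h/Z)\in[0,1]$. Each $u_\rho$ is unknown, $(L,\theta)$-Hölder on a box containing its possible arguments, and nonincreasing in the last argument. Each link that is used returns an observation in $[0,1]$ with this mean and independent noise.

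Let $V^*$ be the largest expected benefit per round of any deployment followed by optimal associations. The regret is $TV^*$ minus the policy's expected total benefit.

**Theorem 5 (Joint Regret).** In this model, for every fixed $\varepsilon>0$, there is a policy using polynomial time per round whose regret over $T$ rounds, $T$ a multiple of $T_g$, is at most

$$\varepsilon ZBT+O_\varepsilon\Big(ZB\sqrt{T_g\,T\,B\log(2N)}\Big).$$

Appendix D gives the proof.

## VI. RELATED WORK

**Deployment and Association:** CODEA [1] supplies the two-timescale model and the idea of valuing co-coverage. Service placement [6] and capacitated placement of aerial base stations [7] study related problems with other constraints. Association with load-dependent deadlines is APX-hard on general bipartite graphs [8].

**Geometric Covering:** Without capacities, local search gives approximation schemes for disks [4], [5]; see [9] for recent work on other shapes. For minimum covering with hard capacities, a PTAS is known when unit balls may be placed anywhere [10]. For given balls, a constant factor is known if their radii may be enlarged by $1+\varepsilon$ [11]. Uniform capacitated $k$-median has a PTAS in the plane [12], but its objective has no coverage threshold.

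**Techniques:** Searching on a potential that rewards multiple coverage is an idea of Filmus and Ward [13]. Random partitions into balanced exchanges appear in [14], and balanced regrouping appears in [4]. We use shifted grids and dissections as in [15], [16]. The learning layer uses standard optimism [17], [18]. To our knowledge, the partition in the space of lines and the exchange argument for backup flows are new.

## VII. DISCUSSION

**Practical Implications:** Under our assumptions, neither hard capacities nor contention forces a fixed loss per unit of provisioned capacity. Co-coverage is a sound search objective once it is capped and charged against capacity.

**Limitations and Future Directions:** The exchange size is $2^{2^{O(1/\varepsilon)}}$, so BALSA is a theoretical algorithm, and we report no experiments. The proof needs finitely many ranges, and we claim nothing for ranges that vary continuously. For fixed $\varepsilon$, the regret bound keeps a linear term. Reducing the exchange size is the main next step.

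## VIII. CONCLUSION

In planar networks with a fixed set of ranges and benefits satisfying (A1) and (A2), deployment and association can be optimized jointly to within $\varepsilon ZB$ per round in polynomial time. The same method gives a PTAS for hard-capacitated coverage by unit disks and, for i.i.d. stages, a guarantee for the coupled online process.

## APPENDIX A: PROOF OF THEOREM 1

Scale so that the smallest range is 1. Subfamilies of ladders are ladders, and the two sides of a ladder may be exchanged. In a ladder, $p_i$ is strictly closer to $q_i$ than to any other $q_j$. In a double ladder the $a_i$ are distinct, as are the $b_i$, so there are at most $|U|$ triples.

Call a ladder *long* if $|p_i-q_i|>1/2$ for all $i$. A ladder in a square of side $W\ge1$ has only $O(W^2)$ pairs of length at most $1/2$, because the points $p_i$ of these pairs are more than $1/2$ apart.

**Lemma 1 (Strips Propagate).** Let $(p_i,q_i)$ be a long ladder and $(q_i,q'_i)$ a ladder, all in a square of side $W\ge1$. Suppose all $p_i$ and $q_i$ lie within distance $s$ of a line. Then all but $O(W^4)$ of the $q'_i$ lie within $O(Ws)$ of that line.

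*Proof.* The claim is trivial if $s>1/16$, so assume $s\le1/16$. Take the line as the vertical axis. Divide the indices into $O(W^4)$ classes so that, in each class, the $p_i$ are within $1/16$ of one another and so are the $q_i$.

Take $i\ne j$ in one class. The perpendicular bisector of $q_iq_j$ meets the segment $q_iq_j$. It also meets the segment $p_ip_j$, since $p_i$ is closer to $q_i$ and $p_j$ is closer to $q_j$. The two meeting points have abscissas in $[-s,s]$ and are at least $3/8$ apart. Their heights therefore differ by at least $1/4$. So the bisector is not horizontal, and at every height attained in the square its abscissa lies in $[-13Ws,13Ws]$.

In particular, $q_i$ and $q_j$ have different abscissas. If $q_j$ is to the right of $q_i$, then $q'_i$, being closer to $q_i$, lies to the left of the bisector. Its abscissa is thus at most $13Ws$. Likewise, a point $q_j$ to the left of $q_i$ forces that abscissa to be at least $-13Ws$. Only the leftmost and rightmost $q_i$ of each class can be exceptions. ∎

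*Proof of Theorem 1.* It suffices to prove a bound of $O(\eta)|U|$. Below, $C$ denotes quantities bounded by a polynomial in $1/\eta$.

**Step 1: Bounded regions.** Cut the plane by a randomly shifted grid of side $1/\eta$. Since $|c_{a_i}-c_{b_i}|=O(1)$, each triple is separated with probability $O(\eta)$.

Treat each grid square separately, and suppose it holds $k$ servers. Enlarge it by the largest range to a square $\Omega$ of side $O(1/\eta)$. We will separate $O(\eta k)+C$ of its triples in expectation. This suffices, because for $k\le C/\eta$ we can use a single group.

**Step 2: Anchors.** Initially no server is anchored. Suppose some set of at least $\eta k$ unanchored servers $a$ has points $\hat p_a$ that make $(\hat p_a,c_a)$ a long ladder. Declare this set a *batch*, call its servers anchored, and repeat while possible. There are at most $1/\eta$ batches.

The *anchor line* of $a$ passes through $\hat p_a$ and $c_a$. The admissible positions of each $\hat p_a$ have nonempty interior, so we may make all anchor lines distinct.

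Represent a line by the six coefficients of the affine orthogonal projection onto it, with the origin in $\Omega$. Let $\Pi_a\in\mathbb R^6$ represent the anchor line of $a$. We use two facts.

(i) If two lines have representations within $s$, then every point of $\Omega$ on one is within $Cs$ of the other. To see this, apply both projections to the point.

(ii) If two points of $\Omega$ more than $1/2$ apart lie within $s$ of a line, then that line and the line through the points have representations within $Cs$. Indeed, the sine of the angle between the lines is at most $4s$, and the projections differ by at most $s$ at either point.

**Step 3: The partition.** Choose $\Lambda$ larger than the diameter of $\{\Pi_a\}$. Take nested grids in $\mathbb R^6$ with sides $\Lambda,\Lambda/2,\dots$ and a common uniformly random shift. Let $r_0\ge2$ be an integer, fixed below.

Repeatedly choose a smallest cube that contains $\Pi_a$ for at least $r_0$ ungrouped servers, and make all its ungrouped servers a group. When no such cube remains, the remaining anchored servers form one group. Unanchored servers are singletons.

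A cube has 64 children, and the points meet at most 64 top-level cubes. Hence every group has fewer than $64r_0$ members. At most $k/r_0$ cubes are chosen. The construction does not depend on the double ladder to be tested.

**Step 4: Sparsity.** Fix a double ladder on the $k$ servers. Discard the at most $C$ triples that contain a pair of length at most $1/2$. Then discard those with $a_i$ or $b_i$ unanchored. By the stopping rule of Step 2, there are fewer than $2\eta k$ of these. For the others, put $d_i=\|\Pi_{a_i}-\Pi_{b_i}\|$.

*Claim.* For any set of diameter at most $s$ in $\mathbb R^6$, at most $C$ triples have $\Pi_{a_i}$ or $\Pi_{b_i}$ in the set and satisfy $d_i>Cs$.

By symmetry, consider the triples with $\Pi_{a_i}$ in the set. Fix the batches of $a_i$ and $b_i$, at the cost of a factor $\eta^{-2}$. In the rows

$$\hat p_{a_i},\quad c_{a_i},\quad p_i,\quad c_{b_i},\quad\hat p_{b_i},$$

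every two consecutive columns form a long ladder. By (i), the first two columns lie within $Cs$ of the anchor line of one $a_i$. Apply Lemma 1 three times. Apart from $C$ rows, the last two columns also lie within $Cs$ of that line. Fact (ii) gives $d_i\le Cs$ for those rows, which proves the claim.

**Step 5: Counting.** If $a_i$ and $b_i$ land in different groups, some chosen cube contains exactly one of $\Pi_{a_i}$ and $\Pi_{b_i}$. The grids are nested, so the probability that any grid of side at least $d_i/\eta$ separates these points is at most $6\eta$.

Every other separated triple is separated by a chosen cube of some side $s$ with $d_i>\eta s$. Cover that cube by $\mathrm{poly}(1/\eta)$ sets of diameter $\eta s/C$. By the claim, the cube accounts for at most $C'=\mathrm{poly}(1/\eta)$ such triples. Taking $r_0\ge C'/\eta$ bounds their total by $\eta k$. ∎

## APPENDIX B: PROOF OF THEOREM 2

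**Running time.** Program (4) is a convex quadratic program and can be solved exactly in polynomial time [19]. To find the best move, enumerate the removed and inserted servers, and then enumerate the new quotas separately in each round. Lemma 2(a) below gives $0\le\Phi\le2ZB$, so there are at most $2B/\gamma$ moves. The last step is a weighted bipartite $b$-matching.

**Lemma 2 (Optimal Flows).** Fix a plan and a round. Take an optimal solution of (4), or of (4) with all backup flows fixed at zero. Put $v_n=\pi_n'(\ell_n)$.

(a) We have $0\le v_n\le1$, $\ell_n\le h^t_n+\gamma Z/2\le2Z$, and $\pi_n(\ell_n)\le\gamma Z/4$.

(b) Some association that respects the quotas has $w$-weight at least $w\cdot X-2\gamma ZB$.

(c) For $0<\delta\le\gamma$, the servers of the plan can be given $\mathrm{poly}(1/\delta)$ colors with the following property. If $x_{mn}\ge\delta$ and $\rho$ is the range of a link attaining $w_{mn}$, then at most $2/\delta$ servers with the color of $n$ lie within $\rho$ of $p_m$.

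*Proof.* (a) If $v_n>1$, decreasing a positive flow into $n$ would improve the objective. The other bounds follow from $v_n\le1$.

(b) Scale down the flows at overloaded servers to their quotas, losing at most $\gamma ZB/2$. Each device sends at most $1+J\gamma^2=1+\gamma$. Dividing by $1+\gamma$ loses at most $\gamma ZB$ more and leaves a fractional $b$-matching. The bipartite $b$-matching polytope is integral.

(c) Color $n$ by three items:

- its quota;
- the interval of length $\gamma\delta/2$ containing $v_n$;
- the cell of a fine grid containing $(c_n\bmod3\rho_{\max},\ \xi_n^t)$, where $\rho_{\max}=\max\mathcal R$.

Choose the cell diameter $d<\rho_{\max}$ so that $Ld^\theta\le\gamma\delta/2$ and $1/d=\mathrm{poly}(1/\delta)$.

Let $n'$ have the color of $n$ and lie within $\rho$ of $p_m$. Since $|c_n-c_{n'}|\le2\rho_{\max}$, the pairs $(c_n,\xi^t_n)$ and $(c_{n'},\xi^t_{n'})$ are within $d$ even before reduction. By (A2),

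$$w_{mn'}-v_{n'}\ge w_{mn}-v_n-\gamma\delta.$$

Shifting primary flow from $n$ to $n'$ cannot help, so

$$w_{mn'}-v_{n'}-2\gamma x_{mn'}\le w_{mn}-v_n-2\gamma x_{mn}.$$

Thus $x_{mn'}\ge\delta/2$, which can hold for at most $2/\delta$ servers. ∎

Let $A$ be the final plan, with weights $w^A$ and optimal flows $x,z^1,\dots,z^J$ in each round. Let $\mathrm{ALG}^t$ be the benefit of the output in round $t$.

Form a plan $O$ from an optimal deployment $S^*$ by rounding each optimal load down to a quota level. This drops fewer than $\gamma Z$ devices per server and, by (A1), harms no remaining device. Let $y$ be an optimal primary flow for $O$ with backup flows fixed at zero. The trimmed association is feasible for that program. It pays no overload penalty and at most $\gamma ZB$ in the quadratic term. Together with Lemma 2(b) and (A1), this gives

$$w^O\cdot y\ge f^t(S^*)-2\gamma ZB,\qquad w^A\cdot X\le\mathrm{ALG}^t+2\gamma ZB.\tag{5}$$

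For a group $g\subseteq A\cup O$, write $A_g=A\cap g$ and $O_g=O\cap g$. Given a partition and a threshold $\delta$, call a device *split* if the servers $n$ with $x_{mn}\ge\delta$ or $y_{mn}\ge\delta$ meet more than one group.

**Lemma 3 (Exchange Groups).** There is an integer $\kappa$, depending only on the fixed parameters, with the following property. For every $0<\delta\le\gamma$, the set $A\cup O$ has a partition with $|A_g|=|O_g|\le\delta^{-\kappa}$ for all $g$, in which the average number of split devices per round is at most $\gamma ZB$.

*Proof.* Fix a round, and call an entry of $x$ or $y$ *heavy* if it is at least $\delta$. Its *kind* records its plan, its server's color, and the range of a link attaining its weight. There are $\mathrm{poly}(1/\delta)$ kinds.

Fix an ordered pair of kinds, with ranges $\rho_1,\rho_2$. Whenever a device $m$ has heavy entries of these kinds at servers $a$ and $b$, form the triple $(a,p_m,b)$. In each plan, a server has at most $2Z/\delta$ heavy entries and a device has at most $1/\delta$. So a server occurs in a given position of at most $2Z/\delta^2$ triples.

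Draw an arc from triple $i$ to another triple $i'$ if $|p_i-c_{a_{i'}}|\le\rho_1$ or $|p_i-c_{b_{i'}}|\le\rho_2$. By Lemma 2(c), out-degrees are at most $8Z/\delta^3$. The underlying graph can therefore be divided into at most $16Z/\delta^3+1$ independent sets. Each is a double ladder.

Hence all triples of the round fall into at most $ZP$ double ladders, where $P=\mathrm{poly}(1/\delta)$. Apply Theorem 1 to $A\cup O$ with $\eta=\gamma/(2P)$. In every round, the expected number of split devices is at most $\gamma ZB$. Fix an outcome that meets this bound on average over the rounds.

It remains to balance the groups. The integers $|A_g|-|O_g|$ lie in $[-r,r]$ and sum to zero. Order them so that all prefix sums lie in $[-r,r]$. If more than $2r+1$ groups remain, two of the first $2r+2$ prefix sums agree, so some block of at most $2r+1$ groups has sum zero. Merge that block, set it aside and repeat. Finally, merge whatever remains. Merging splits no further device, and the new groups have size at most $r(2r+1)=\mathrm{poly}(1/\delta)$. ∎

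**Choice of scale.** In each round, $x$ and $y$ have total mass at most $4ZB$. So for some $j\in\{1,\dots,J\}$, their entries in $(\delta_j,\delta_{j-1})$ have average mass at most $4\gamma ZB$ per round. Fix this $j$. Call those entries *medium*, entries at least $\delta_{j-1}$ *heavy*, and entries at most $\delta_j$ *light*.

Apply Lemma 3 with $\delta=\delta_{j-1}$, and put $R=\delta_{j-1}^{-\kappa}$. Then

$$R\,\delta_j\le\gamma^4.\tag{6}$$

Let $E^t$ be the medium mass plus the number of split devices in round $t$. Its average is at most $5\gamma ZB$.

Let $A^g$ be the plan obtained from $A$ by replacing $A_g$ with $O_g$, using the quotas of $O$. This is a legal move. A server in $A_g\cap O_g$ is regarded as removed and then inserted.

**Lemma 4 (Exchange Inequality).** In every round,

$$\sum_g\big(\Phi^t(A^g)-\Phi^t(A)\big)\ge w^O\cdot y-w^A\cdot X-E^t-31\gamma ZB.$$

*Proof.* We construct a feasible flow for every $A^g$.

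**Construction.** Fix a device and omit its index. Superscripts $H$ and $L$ denote heavy and light parts, and $x(G)=\sum_{n\in G}x_n$. Put $\bar y=y^H+y^L$. Define three disjoint shares of the device's primary unit:

- the idle share $\sigma=1-x(A)$;
- the light share $\lambda=x^L(A)$ if this is at least $\gamma$, and $\lambda=0$ otherwise;
- the heavy share $\mu=x^H(A)$ if the device is not split, and $\mu=0$ otherwise.

Let $\hat x=x^L/\lambda$, with $\hat x=0$ if $\lambda=0$, and let $\hat z=z^j/\gamma^2$. Each of these vectors has sum at most 1. By (6), their entries are at most $\gamma^2/R$.

If $\mu>0$, one group contains all servers at which the device has a heavy entry. Let $e_g$ be the indicator of that group. If $\mu=0$, let $e_g=0$ for all $g$.

On an inserted server $o\in O_g$, set

$$x'_o=(1-\gamma)\big[(\sigma+\lambda)\bar y_o+\mu y^H_o\big],\qquad z'^{\,j}_o=(1-\gamma)\mu y^L_o.$$

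On a retained server $a\in A\setminus A_g$, set

$$x'_a=x_a+\lambda\big[\bar y(O)\hat x(A_g)-\bar y(O_g)\big]\hat x_a+\mu e_g\,y^L(O)\,\hat z_a,$$

$$z'^{\,j}_a=z^j_a-\mu\,y^L(O_g)\,\hat z_a.$$

The other backup flows are unchanged on retained servers and zero on inserted ones.

**Feasibility.** By (6), $y^L(O_g)\le\gamma^4$. The retained $j$th backup flow equals $(\gamma^2-\mu y^L(O_g))\hat z_a$, which lies between 0 and $z^j_a$. The inserted backup entries are at most $\delta_j$ and sum to at most $\mu y^L(O_g)$. So the backup constraints hold.

Primary flows are nonnegative because $x_a\ge\lambda\hat x_a$. We check their sum share by share.

- The idle share uses at most $\sigma$.
- Suppose $\lambda>0$, and put $s=\hat x(A_g)\le\gamma$. The light share uses
$$\lambda\big[(1-\gamma)\bar y(O_g)+(1-s)\big(1+s\bar y(O)-\bar y(O_g)\big)\big]\le\lambda(1-s)(1+s)\le\lambda.$$
- If $e_g=0$, the heavy share is unchanged. If $e_g=1$, its old flow is removed entirely, and its new flow is at most $\mu(y^H(O)+y^L(O))\le\mu$.

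The rest of $x$ only loses entries. Thus (3) holds.

**Removed and inserted servers.** Summed over $g$, the removed servers lose benefit $w^A\cdot X$. The disappearance of their penalties only helps.

An inserted server receives total flow $(1-\gamma)(\sigma+\lambda+\mu)\bar y_o\le y_o$ from the device. By Lemma 2(a), the overload penalties of inserted servers sum to at most $\gamma ZB/4$.

The quantity $1-\sigma-\lambda-\mu$ is at most $\gamma$, plus the device's medium $x$-mass, plus 1 if the device is split. Also, $y$ has mass at most 1 per device and at most $2ZB$ in total. Summed over $g$, the inserted servers therefore gain benefit at least

$$w^O\cdot y-E^t-4\gamma ZB.$$

**Retained servers.** For every $a\in A$, including $a\in A_g$, define

$$\Delta^g_{ma}=\lambda\big[\bar y(O)\hat x(A_g)-\bar y(O_g)\big]\hat x_a+\mu\big[e_g\,y^L(O)-y^L(O_g)\big]\hat z_a,$$

where the right side refers to device $m$. For retained $a$, this is the change in $X_{ma}$. We have $\sum_g\hat x(A_g)=1$ when $\lambda>0$, and $\sum_ge_g=1$ when $\mu>0$. Hence

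$$\sum_g\Delta^g_{ma}=0.\tag{7}$$

Let $\beta_g=\sum_m\big(x_m(A_g)+y_m(O_g)\big)$. Then $\beta_g\le4RZ$ and $\sum_g\beta_g\le4ZB$.

In $\Delta^g_{ma}$, the absolute values of the coefficients of $\hat x_a$ and $\hat z_a$ sum to at most $x_m(A_g)+y_m(O_g)$. So $\Gamma^g_a=\sum_m|\Delta^g_{ma}|$ satisfies

$$\Gamma^g_a\le\gamma^2\beta_g/R\le4\gamma^2Z,\qquad\sum_{a\in A}\Gamma^g_a\le\beta_g.\tag{8}$$

The derivative of $\pi_a$ is $2/(\gamma Z)$-Lipschitz. Benefit minus overload penalty at a retained server therefore changes by at least

$$\sum_m(w^A_{ma}-v_a)\Delta^g_{ma}-\frac{(\Gamma^g_a)^2}{\gamma Z}.$$

Sum this over all $g$ and all $a\notin A_g$. By (7), the linear terms add up to the negative of the omitted terms, those with $a\in A_g$. Since $|w^A_{ma}-v_a|\le1$, (8) bounds their absolute value by $\sum_g\gamma^2\beta_g\le4\gamma^2ZB$. By (8) again, the quadratic terms total at most $\sum_g4\gamma\beta_g\le16\gamma ZB$.

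**The term $\gamma\sum x^2$.** In exchange $g$, the increases of primary entries, including the inserted entries, total at most $\beta_g$. All entries are at most 1, so this term grows by at most $2\gamma\beta_g$. The total is at most $8\gamma ZB$.

The losses add up to at most $(1/4+4+4\gamma+16+8)\gamma ZB\le31\gamma ZB$. ∎

*Proof of Theorem 2.* There are at most $B$ groups, and no move gains more than $\gamma Z$. Average Lemma 4 over the rounds and use (5):

$$\gamma ZB\ge\mathrm{OPT}-\frac1T\sum_t\mathrm{ALG}^t-(4+5+31)\gamma ZB.$$

The error is at most $41\gamma ZB\le\varepsilon ZB$. ∎

## APPENDIX C: PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* Let $G=\sum_tf^t$, with optimum $G^*=G(S^*)$. Each $f^t$ is monotone and submodular, since it is a transversal matroid rank evaluated on the capacity slots of the chosen servers. If $B<1/\varepsilon$, enumerate all deployments. Otherwise let $b=\lceil\varepsilon B\rceil\le\min\{B,2\varepsilon B\}$.

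Choose $b$ servers greedily, and call this set $P$. Let $g_i^t$ be the marginal gain of the $i$th server in round $t$, and let $g_i=\sum_tg_i^t$. If $g_b=0$, then $P$ already attains $G^*$. Otherwise put $Z'=\lfloor G(P)/b\rfloor$. Then

$$1\le g_b\le Z'\le G^*/(\varepsilon B).$$

Build a new instance. Replace the $i$th greedy server by $\lceil g_i/Z'\rceil$ copies, whose capacities in round $t$ are at most $Z'$ and sum to $g_i^t$. There are at most $b+G(P)/Z'\le3b$ copies. Cap all other capacities at $Z'$. Set the budget to $B+3b$, or to the number of servers if that is smaller.

We claim the new optimum is at least $G^*$. In each round of the original instance, build a maximum association for $P\cup S^*$ by inserting servers one at a time, beginning with $P$ in greedy order. Augmenting paths end at the newest server and preserve the earlier loads. Each final load therefore equals that server's marginal gain. This is $g_i^t$ on $P$, and it is at most $g_b\le Z'$ elsewhere by submodularity. The association thus fits the new instance.

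Apply Theorem 2 with accuracy $\varepsilon^2/T$. The loss summed over all rounds is at most $\varepsilon^2Z'\cdot4B\le4\varepsilon G^*$.

Merge the copies back into their servers, which respects the original capacities. Keep the $B$ servers of largest total load. They retain a fraction at least $B/(B+3b)\ge1-6\varepsilon$ of the value. The result is at least $(1-10\varepsilon)G^*$. Rescale $\varepsilon$. ∎

*Proof of Theorem 4.* Minimum vertex cover in cubic graphs has no PTAS unless P = NP [20]. Take a cubic graph with $e$ edges and cover number $k\ge e/3$. We may assume $k$ is known by trying all values.

Place a hub server at the origin. For each vertex $v$, choose a distinct rational point $q_v$ on the unit circle and place a server at $2q_v$. All ranges and capacities are 1. The point $q_v$ is covered only by the hub and by server $v$. For each edge $uv$, create a round with devices at $q_u$ and $q_v$. Let $B=k+1$.

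The hub together with a minimum vertex cover serves all $2e$ devices. A $(1-\varepsilon)$-approximation therefore serves both devices in all but $2\varepsilon e$ rounds. Serving both devices of round $uv$ requires server $u$ or server $v$. We obtain a vertex cover of size at most $k+1+2\varepsilon e\le(1+6\varepsilon)k+1$. Since small $k$ can be handled by enumeration, this would be a PTAS for vertex cover. ∎

## APPENDIX D: PROOF OF THEOREM 5

In this appendix, let $\gamma=1/\lceil9/\varepsilon\rceil$.

**Estimates.** Choose a rational $s>0$ so that each $u_\rho$ varies by at most $\gamma$ on sets of sup-norm diameter $2s$. Divide the domains of the $u_\rho$ into $Q=O_\varepsilon(1)$ boxes with sides at most $s$, called cells. A cell is *learned* once it has $K=\lceil2\gamma^{-2}\ln(2Q/\gamma)\rceil$ observations.

For a learned cell $I$, take the mean of its first $K$ observations, add $2\gamma$, and round up to a multiple of $\gamma$. Call the result $U_I$. Let $\bar u_I$ be the average of the true means of those observations. By Azuma's inequality, with probability at least $1-\gamma$, every cell that is ever learned satisfies

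$$\bar u_I+\gamma\le U_I\le\bar u_I+4\gamma.\tag{9}$$

Let $I^\uparrow$ be the cell $I$ extended to all larger loads. At the start of a stage, define

$$\hat u_\rho(\omega)=\min\Big\{1,\ \min_I\big[U_I+\mathrm{dist}_\infty(\omega,I^\uparrow)/s\big]\Big\},$$

where $I$ runs over the learned cells for range $\rho$. This function satisfies (A1), and it satisfies (A2) with $L=1/s$ and $\theta=1$. There are only $O_\varepsilon(1)$ possible functions $\hat u$.

Suppose (9) holds. If $\omega$ is within $s$ of $I^\uparrow$, then lowering its load if necessary brings it within $s$ of $I$. Hence $u_\rho(\omega)\le\bar u_I+\gamma\le U_I$. Otherwise the term for $I$ is at least 1. Thus $\hat u\ge u$ everywhere. On learned cells we also have $\hat u\le u+5\gamma$.

**Policy.** Deploy arbitrarily in the first stage. Before each later stage, run BALSA with accuracy $\gamma$ on all past rounds, using benefits $\hat u$, and deploy its output. In each round, obtain the association by running BALSA on that round alone, with benefits $\hat u$ and the deployed servers as the only candidates. The time per round is polynomial in the size of the data seen so far.

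**Regret.** Let $V(S,\hat u)$ be the expected optimal benefit per round of deployment $S$ under $\hat u$. Let $d_k$ be the largest deviation of its empirical value after $k$ stages, taken over all $S$ and all possible $\hat u$. Hoeffding's bound for a finite class gives

$$\mathbb E\,d_k=O_\varepsilon\Big(ZB\sqrt{B\log(2N)/k}\Big).$$

Let $S^*$ attain $V^*$. Stage $k+1$ is independent of the past. Applying Theorem 2 to the deployment and to the associations, its conditional expected $\hat u$-benefit per round is at least

$$V(S^*,\hat u)-2\gamma ZB-2d_k.$$

Since $\hat u\ge u$ with probability at least $1-\gamma$, we have $\mathbb E\,V(S^*,\hat u)\ge V^*-\gamma ZB$.

Passing from $\hat u$ to $u$ costs at most $5\gamma ZB$ per round if (9) holds and only learned cells are used. Failure of (9) costs at most $\gamma ZB$ per round in expectation. At most $QK$ stages use a cell that was unlearned when the stage began. The regret is therefore at most

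$$9\gamma ZBT+(QK+1)ZBT_g+2T_g\sum_{1\le k<T/T_g}\mathbb E\,d_k.$$

Since $9\gamma\le\varepsilon$ and $T_g\le\sqrt{T_gT}$, the stated bound follows. ∎

## REFERENCES

[1] S. Fu, F. Dong, X. Xu, D. Shen, M. Bilal, and S. Dustdar, "CODEA: Online container deployment and edge association for multi-edge federated synergy learning," *IEEE Trans. Mobile Comput.*, 2026, doi: 10.1109/TMC.2026.3684059.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

[3] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[4] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase, "Approximation schemes for geometric coverage problems," in *Proc. ESA*, 2018, arXiv:1607.06665.

[5] N. H. Mustafa and S. Ray, "Improved results on geometric hitting set problems," *Discrete Comput. Geom.*, vol. 44, 2010.

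[6] S. Pasteris, S. Wang, M. Herbster, and T. He, "Service placement with provable guarantees in heterogeneous edge computing systems," in *Proc. IEEE INFOCOM*, 2019.

[7] S. Li et al., "Maximizing network throughput in heterogeneous UAV networks," *IEEE/ACM Trans. Netw.*, vol. 32, no. 3, 2024.

[8] S. Rosner and T. Tamir, "Bipartite matching with pair-dependent bounds," 2025, arXiv:2508.20002.

[9] S. Bhore, T. M. Chan, and P. Manurangsi, "Approximation algorithms for geometric maximum coverage," 2026, arXiv:2607.29160.

[10] T. Ghasemi and M. Razzazi, "A PTAS for the cardinality constrained covering with unit balls," *Theor. Comput. Sci.*, vol. 527, 2014.

[11] S. Bandyapadhyay, S. Bhowmick, T. Inamdar, and K. Varadarajan, "Capacitated covering problems in geometric spaces," in *Proc. SoCG*, 2018, arXiv:1707.05170.

[12] V. Cohen-Addad, "Approximation schemes for capacitated clustering in doubling metrics," in *Proc. SODA*, 2020, arXiv:1812.07721.

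[13] Y. Filmus and J. Ward, "The power of local search: Maximum coverage over a matroid," in *Proc. STACS*, 2012.

[14] Z. Friggstad, M. Rezapour, and M. R. Salavatipour, "Local search yields a PTAS for k-means in doubling metrics," *SIAM J. Comput.*, vol. 48, no. 2, 2019.

[15] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

[16] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, no. 5, 1998.

[17] R. I. Brafman and M. Tennenholtz, "R-max: A general polynomial time algorithm for near-optimal reinforcement learning," *J. Mach. Learn. Res.*, vol. 3, 2002.

[18] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[19] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, no. 5, 1980.

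[20] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theor. Comput. Sci.*, vol. 237, 2000.
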